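# Correlating Any Unbiased Compressor, and the Optimal Error of Sign Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated quantizers make the rounding errors of different clients cancel when the clients hold similar vectors. Panferov et al. (2024) use them in MARINA and compare them with DRIVE, an independent compressor with the same message size and a much smaller variance per client. We ask whether one has to choose between these advantages, and what the best quantizer with such messages is. We show that every unbiased compressor can be correlated without changing its message format or its decoder. Each client simulates, on its own vector, the errors of the clients that precede it, and compensates for them. The worst-case variance bound grows by a factor $1+o(1)$, while the error on equal inputs falls below any power of the number $n$ of clients. Applied to DRIVE, the construction has mean square error at most $(\theta-1+\cos\theta+o(1))/n$ on unit vectors at mutual angle $\theta$. For $\theta\le\pi/2$ we prove that this curve is asymptotically optimal among all quantizers that send one sign per coordinate and one scale to an averaging server. We also obtain rates for MARINA with arbitrary Hessian variance.

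## 1 INTRODUCTION

When a model is trained on many machines, sending gradients to the server often costs more than computing them. We consider the problem

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],$$

where $f_i$ is the possibly nonconvex loss of client $i$. The goal is to find a point with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ using few client-to-server bits.

**Assumption 1.** Each $f_i$ is differentiable and $f\ge f^{\inf}>-\infty$. For all $x,y$, the vectors $a_i=\nabla f_i(x)-\nabla f_i(y)$ and their mean $\bar a$ satisfy

$$\|\bar a\|\le L_-\|x-y\|,\qquad \frac1n\sum_i\|a_i\|^2\le L_+^2\|x-y\|^2,\qquad \frac1n\sum_i\|a_i-\bar a\|^2\le L_\pm^2\|x-y\|^2.$$

We take the smallest such constants. The quantity $L_\pm^2$ is the Hessian variance (Szlendak et al., 2022).

**Definition 1.** A map $\mathcal Q(\cdot\,;\xi):\mathbb R^d\to\mathbb R^d$ with a random seed $\xi$ is an *unbiased compressor*, written $\mathcal Q\in\mathbb U(\omega)$, if $\mathbb E\mathcal Q(a)=a$ and $\mathbb E\|\mathcal Q(a)-a\|^2\le\omega\|a\|^2$ for all $a$.

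Suppose that client $i$ sends $\mathcal Q_i(a_i)$ and the server averages. We write

$$\mathrm{MSE}=\mathbb E\Big\|\frac1n\sum_i\mathcal Q_i(a_i)-\bar a\Big\|^2,\qquad R^2=\frac1n\sum_i\|a_i\|^2,\qquad \sigma^2=\frac1n\sum_i\|a_i-\bar a\|^2.$$

Seeds are public. As in Panferov et al. (2024), a real scalar is transmitted exactly and counted as 32 bits.

Independent compressors give $\mathrm{MSE}\le\omega R^2/n$. One line of work reduces $\omega$. DRIVE (Vargaftik et al., 2021) reaches $\omega=\pi/2-1$ with one bit per coordinate, and EDEN (Vargaftik et al., 2022) extends it to other budgets.

Another line of work makes the errors cancel:

- The PermK sparsifiers of Szlendak et al. (2022) assign different coordinates to different clients and give $\mathrm{MSE}\le\sigma^2$.
- The Correlated Quantizers (CQ) of Suresh et al. (2022) stratify the thresholds of stochastic rounding. That paper also proves order-optimal lower bounds in dimension one.
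- Panferov et al. (2024) analyze MARINA (Gorbunov et al., 2021) with CQ when $L_\pm=0$, and combine CQ with PermK.

Each of these constructions uses the internal structure of one particular compressor.

The experiments of Panferov et al. compare CQ, Independent Quantization (IQ) and DRIVE. All three send $d$ signs and one scale. CQ has the better dependence on $n$, and DRIVE has the better dependence on $d$. This suggests a question.

> *Can DRIVE, or an arbitrary unbiased compressor, be correlated? What is the smallest error that any quantizer with these messages can achieve?*

The work closest to our construction is that of Vardhan and Mazumdar (2025). In their SparseReg scheme, every client runs a successive refinement encoder on its own vector and sends one randomly assigned level. The error on equal inputs is exponentially small, but on other inputs their bound has a term that does not decrease with $n$. We use the same idea of local simulation. We combine it with error feedback (Seide et al., 2014), run across clients rather than across iterations. When a single encoder sees the input, such feedback is the noise shaping used for multiple descriptions by Østergaard and Zamir (2009). Here the clients see different inputs, so their simulations disagree, and the main task is to control that disagreement.

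**Table 1.** MSE bounds for $R=1$. For the schemes of Suresh et al. and for SparseReg, $1$ is a known bound on all input norms. FC is Algorithm 1.

| Quantizer | Bits | All inputs | Inputs with spread $\sigma$ | Equal inputs |
|---|---|---|---|---|
| CQ (Panferov et al.) | $32+d$ | not analyzed | not analyzed | $d/n^2$ |
| Rotated CQ (Suresh et al.) | $O(d)$ | $O(\frac{\log dn}{n})$ | $O((\frac\sigma n+\frac1{n^2})\log dn)$ | $O(\frac{\log dn}{n^2})$ |
| Entropy-coded CQ (Suresh et al.) | $O(d)$ on average | $O(\frac1n)$ | $O(\frac\sigma n+\frac1{n^2})$ | $O(\frac1{n^2})$ |
| SparseReg | $\Theta(d)$ | no decay in $n$ | $e^{-\Omega(n)}+\Delta$, with $\Delta\ge\sigma^2$ | $e^{-\Omega(n)}$ |
| DRIVE | $32+d$ | $\frac{\pi/2-1}{n}$ | $\frac{\pi/2-1}{n}$ | $\frac{\pi/2-1}{n}$ |
| **FC-DRIVE**, $h=\lfloor n/4\rfloor$ | $32+d$ | $O(\frac1n)$ | $O(\frac\sigma n+\frac1{n^2})$ | $e^{-\Omega(n)}$ |
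| **FC-DRIVE**, $h=\lceil\sqrt n\rceil$ | $32+d$ | $\frac{\pi/2-1+o(1)}{n}$ | $O(\frac\sigma n+\frac{\log n}{n^2})$ | $e^{-\Omega(\sqrt n)}$ |

## 2 CONTRIBUTIONS

⋄ We give a black-box method that turns any unbiased compressor into a family of correlated, individually unbiased compressors. It needs no extra messages, no interaction and no knowledge of the heterogeneity (Algorithm 1; Theorem 1).

⋄ With exactly $d$ signs and one scale, we obtain the error $O(\sigma R/n+R^2/n^2)$. Suresh et al. reach this order with variable-length codes and a known norm bound. Our scheme also has exponentially small error on equal inputs (Table 1).

⋄ We determine the optimal error of sign quantizers, including its constant, for every pattern of non-obtuse angles between Gaussian inputs. A single quantizer is asymptotically optimal for all patterns (Theorems 2 and 3; Corollary 1). The lower bound allows arbitrary encoders, arbitrary correlation and individual bias.

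⋄ We analyze MARINA with the new compressors for all values of $L_\pm$ (Corollary 2).

## 3 MAIN RESULTS

Throughout, $C$ is an absolute constant that may change from line to line. All proofs are in the appendices.

### 3.1 Why Feedback May Help

If the clients spoke in turn and heard each other, later clients could compensate for the errors of earlier ones. When all inputs are equal, they do not need to hear anything, because each client can recompute the earlier messages from the public seeds.

When the inputs differ, the recomputed errors are wrong. We therefore spread each correction over *many* later clients. The total correction for one error is then an average of simulations of that error, made on the vectors of randomly chosen clients. What remains is essentially the variance of the error across clients. This is never larger than its second moment, and it vanishes on equal inputs.

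### 3.2 Correlating an Arbitrary Compressor

Let $\mathcal Q\in\mathbb U(\omega)$, let $n\ge4$, and fix an integer $h$ with $1\le h\le n/4$. Put

$$\kappa=2(1+\omega),\qquad N=n-2h,\qquad w=\frac nN,\qquad w_t=w\,\mathbf 1_{t\le N},\qquad \beta_t=\frac1{\kappa+(n-h-t)_+}.$$

The first $N$ positions carry the signal, and the last $2h$ carry only corrections.

**Algorithm 1: Feedback Correlation (FC)**

1. **Shared randomness:** independent seeds $\xi_1,\dots,\xi_n$ for $\mathcal Q$, and an independent uniformly random ordering $i(1),\dots,i(n)$ of the clients.
2. For $a\in\mathbb R^d$, set $r_0(a)=0$ and define recursively
$$y_t(a)=w_ta-\beta_tr_{t-1}(a),\qquad r_t(a)=r_{t-1}(a)+\mathcal Q(y_t(a);\xi_t)-w_ta.$$
3. Client $i=i(t)$ runs this recursion on its own vector and sends $\mathcal Q_i(a_i)=\mathcal Q(y_t(a_i);\xi_t)$.
4. **Output:** $\frac1n\sum_i\mathcal Q_i(a_i)$.

For inputs that are close but not equal, we use a continuity property.

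**Definition 2.** Let $e(a)=\mathcal Q(a;\xi)-a$. A compressor $\mathcal Q\in\mathbb U(\omega)$ is *$\lambda$-stable*, where $\lambda\ge\omega$, if

$$\mathbb E\|e(a)-e(b)\|^2\le\lambda\|a-b\|\,(\|a\|+\|b\|)\quad\text{for all }a,b,$$

with the same seed used for $a$ and $b$.

Every linear compressor in $\mathbb U(\omega)$, such as RandK, is $\omega$-stable.

**Theorem 1.** *The compressors of Algorithm 1 are individually unbiased. With $\ell=\ln(n/h)$, they satisfy the following bounds.*

*(i) For all inputs,*
$$\mathrm{MSE}\le\Big(\omega+\frac{C\kappa(h+\omega\ell)}n\Big)\frac{R^2}n.$$

*(ii) If $a_1=\dots=a_n$, then*
$$\mathrm{MSE}\le16\,\omega\kappa\,e^{-h/\kappa}\,\frac{R^2}{n^2}.$$

*(iii) If $\mathcal Q$ is $\lambda$-stable, then for all inputs*
$$\mathrm{MSE}\le\frac{4\lambda\sigma R}n+C\,\frac{h\sigma^2+\lambda(1+\lambda)\ell R^2}{n^2}.$$

Parts (i) and (ii) assume nothing beyond Definition 1. For fixed $\omega>0$ and $h=\lceil\sqrt n\rceil$, part (i) is the AB-inequality of Szlendak et al. with $A=(1+o(1))\omega/n$ and $B=0$. The guarantee of independent compression is therefore preserved.

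### 3.3 The Best Sign Quantizer

**Definition 3.** Let $1\le k\le d$ and $\tau=d/k$. A *$k$-sign family* consists of maps

$$\mathcal Q_i(a)=S_i(a)\sum_{j=1}^kb_{ij}(a)\,u_{ij},\qquad S_i(a)\in\mathbb R,\quad b_{ij}(a)\in\{-1,1\}.$$

The orthonormal vectors $u_{i1},\dots,u_{ik}$ and the measurable functions $S_i,b_{ij}$ may depend arbitrarily on a common seed, which is independent of the inputs. We require $\mathbb E\frac1n\sum_i\mathcal Q_i(a)=a$ for every $a$, and $\mathbb E\|\mathcal Q_i(z)\|^2<\infty$ for a standard Gaussian $z$.

Each client sends $32+k$ bits. IQ, CQ and DRIVE are $d$-sign families, and PermK+CQ with $\tau$ blocks is a $(d/\tau)$-sign family.

Our base compressor is the fixed-scale version of DRIVE (Vargaftik et al., 2021), restricted to $k$ rotated coordinates.

**Definition 4.** Let $u_1,\dots,u_k$ be uniformly random orthonormal vectors, and let $\mu=\mathbb E|\langle u_1,x\rangle|$ for a unit vector $x$. Define

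$$\mathcal Q(a)=\frac{\|a\|}{k\mu}\sum_{j=1}^k\operatorname{sign}\langle u_j,a\rangle\,u_j.$$

*FC-DRIVE* is Algorithm 1 applied to this compressor with $\omega=\pi\tau/2-1$.

FC-DRIVE is a $k$-sign family. Its error is described by

$$\psi(\theta)=\tau\theta-1+\cos\theta,\qquad \Phi(a,b)=2\|a\|\|b\|\,\psi(\angle(a,b))+\omega(\|a\|-\|b\|)^2,$$

where the first term of $\Phi$ is zero if $a=0$ or $b=0$. The function $\psi$ is increasing, with $\psi(0)=0$ and $\psi(\pi/2)=\omega$.

**Proposition 1.** *The compressor of Definition 4 belongs to $\mathbb U(\pi\tau/2-1)$, is $(\pi\tau/2)$-stable, and satisfies $\mathbb E\|e(a)-e(b)\|^2\le\Phi(a,b)$.*

Together with Theorem 1, this gives the last two rows of Table 1. The next result identifies the leading constant.

**Theorem 2.** *Let $n\ge25\tau$ and $h=\lceil\sqrt{\tau n}\rceil$. For all inputs, FC-DRIVE satisfies*

$$n\cdot\mathrm{MSE}\le\Psi+C\tau\sqrt{\frac\tau n}\,R^2,\qquad\text{where}\quad\Psi=\frac1{2n^2}\sum_{i,j}\Phi(a_i,a_j).$$

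For unit vectors, $\Psi$ is the average of $\psi$ over the pairwise angles. We now show that no $k$-sign family does better.

**Definition 5.** Let $\theta_{ij}\in[0,\pi/2]$ be such that $(\cos\theta_{ij})$ is a correlation matrix. Let $z_1,\dots,z_n\in\mathbb R^d$ be centered and jointly Gaussian, with $\operatorname{Cov}(z_i,z_j)=\cos\theta_{ij}\,I$. *Gaussian inputs with angles $(\theta_{ij})$* are these vectors, given to the clients in uniformly random order. Put

$$\bar\psi=\frac1{n(n-1)}\sum_{i\ne j}\psi(\theta_{ij}).$$

In high dimension these vectors have squared norms close to $d$ and angles close to $\theta_{ij}$.

**Theorem 3.** *Let $n\ge2$. On Gaussian inputs with angles $(\theta_{ij})$, every $k$-sign family satisfies*

$$\frac nd\,\mathbb E[\mathrm{MSE}]\ge\bar\psi-\frac{9\tau}{\sqrt k}.$$

*This holds even if the family is designed for these angles.*

**Corollary 1.** *Let $n\ge25\tau$. On Gaussian inputs with any angles as in Definition 5, the infimum over $k$-sign families satisfies*

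$$\Big|\frac nd\inf\mathbb E[\mathrm{MSE}]-\bar\psi\Big|\le C\tau\Big(\frac1{\sqrt k}+\sqrt{\frac\tau n}\Big).$$

*FC-DRIVE with $h=\lceil\sqrt{\tau n}\rceil$ attains the infimum within this error, without knowing the angles.*

We have $\psi(\theta)\ge\tau\theta/3$ on $[0,\pi/2]$. Hence FC-DRIVE is optimal up to a factor $1+o(1)$ whenever the mean angle is much larger than $1/\sqrt k+\sqrt{\tau/n}$.

### 3.4 Reducing the Local Computation

The client at position $t$ calls $\mathcal Q$ exactly $t$ times. This cost can be made independent of $n$.

Let $g\ge25\tau$ divide $n$. Split the clients uniformly at random into groups of size $g$, and run the scheme of Theorem 2 independently in each group. Given the split, the group errors are independent and centered. The expected value of $\Psi$ in a group is $\frac{1-1/g}{1-1/n}\Psi\le\Psi$, and the expected mean squared norm in a group is $R^2$. Theorem 2 therefore gives

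$$n\cdot\mathrm{MSE}\le\Psi+C\tau\sqrt{\tau/g}\,R^2,$$

with at most $g$ calls per client.

### 3.5 MARINA with Arbitrary Hessian Variance

MARINA starts from $g^0=\nabla f(x^0)$ and sets $x^{t+1}=x^t-\gamma g^t$. With probability $p$ it takes $g^{t+1}=\nabla f(x^{t+1})$. Otherwise it draws fresh compressors and takes

$$g^{t+1}=g^t+\frac1n\sum_i\mathcal Q_i\big(\nabla f_i(x^{t+1})-\nabla f_i(x^t)\big).$$

It returns a uniformly random iterate. Let $\Delta^0=f(x^0)-f^{\inf}$. The bit counts below are expectations per client and exclude the initial gradient.

**Corollary 2.** *Let Assumption 1 hold, let $n\ge4$, and take $h=\lfloor n/4\rfloor$. With a suitable stepsize, MARINA reaches $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ as follows.*

*(i) Let $L_\pm=0$ and apply FC to any $\mathcal Q\in\mathbb U(\omega)$. If $n\ge16(1+\omega)\ln(e/p)$, then $\lceil4\Delta^0L_-/\varepsilon^2\rceil$ rounds suffice.*

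*(ii) Let $L_\pm=0$. With FC-DRIVE and suitable $k,p$, the number of bits is*
$$O\Big(\frac{\Delta^0L_-}{\varepsilon^2}\Big(1+\frac{d\ln n}n\Big)\Big).$$

*(iii) Let $L_\pm$ be arbitrary. With FC-DRIVE and suitable $k,p$, the number of bits is*
$$O\Big(\frac{\Delta^0}{\varepsilon^2}\Big(L_+\Big(1+\frac d{n^{2/3}}\Big)+d\sqrt{\frac{L_+L_\pm}n}\Big)\Big).$$

For independent compressors, the known analysis needs $n$ of order $\omega/p$ to reach the rate in (i), and it gives $L_+(1+d/\sqrt n)$ in place of the bracket in (iii). With CQ, every round costs more than $d$ bits. Corollary 2 does not improve the order achieved by PermK with unquantized coordinates, whose heterogeneity term is $dL_\pm/\sqrt n$ floats.

## 4 NUMERICAL COMPARISON

Table 2 evaluates the formulas above for $k=d$ and $n,d\to\infty$. We have not run experiments.

**Table 2.** Limit of $n\cdot\mathrm{MSE}/R^2$ for inputs of equal norm at mutual angle $\theta$.

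| $\cos\theta$ | 0 | 0.5 | 0.9 | 0.99 | 0.999 | 1 |
|---|---|---|---|---|---|---|
| Independent DRIVE | 0.571 | 0.571 | 0.571 | 0.571 | 0.571 | 0.571 |
| FC-DRIVE (optimal) | 0.571 | 0.547 | 0.351 | 0.132 | 0.044 | 0 |

At cosine similarity $0.5$, no sign quantizer improves on DRIVE by more than about 4%. At cosine similarity $0.99$, the best possible improvement is a factor of about $4.3$.

## 5 CONCLUSIONS AND FUTURE WORK

A compressor can be chosen for its variance and correlated afterwards. For DRIVE, this gives the asymptotically best sign quantizer.

The lower bound concerns the format of Definition 3. It does not cover joint nonlinear decoding or messages that spend several bits on one direction. We also do not know whether Theorem 2 is sharp for obtuse angles or for norms that differ substantially. Finally, our DRIVE results use uniform rotations, and it would be useful to extend them to fast structured rotations.

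## A ANALYSIS OF FEEDBACK CORRELATION

We use the following facts about the parameters:

$$w\le2,\qquad Nw^2=n+\sum_t(w_t-1)^2\le n+4h,\qquad 2\omega\beta_t\le1,\qquad \sum_{t\le N+1}\beta_t\le\sum_{j=h+1}^{n}\frac1j\le\ell.$$

We also use $\ell\ge1$, and $\sum_{j\ge0}(M+j)^{-2}\le1/(M-\frac12)$ for $M\ge2$.

### A.1 Second Moments

For a fixed vector $a$, define the error and the correction at position $t$ by

$$e_t(a)=\mathcal Q(y_t(a);\xi_t)-y_t(a),\qquad v_t(a)=\beta_tr_{t-1}(a).$$

We define $v_{n+1}$ by the same formula, with $\beta_{n+1}=1/\kappa$. Then $y_t=w_ta-v_t$ and $r_t=(1-\beta_t)r_{t-1}+e_t$. Since $\beta_{t+1}(1-\beta_t)=\beta_t$ for $t<n-h$, we obtain

$$v_{t+1}=\begin{cases}v_t+\beta_{t+1}e_t,&t<n-h,\\(1-1/\kappa)v_t+\beta_{t+1}e_t,&t\ge n-h.\end{cases}\tag{1}$$

Given $\xi_1,\dots,\xi_{t-1}$, the error $e_t$ has mean zero and second moment at most $\omega\|y_t\|^2$. Hence $\mathbb Ev_t=0$. Writing $X_t=\mathbb E\|v_t\|^2$, we have $\mathbb E\|y_t\|^2=w_t^2\|a\|^2+X_t$.

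**Lemma 1.** *The following bounds hold.*

*(a) $X_t\le2\omega\beta_tw^2\|a\|^2$ for $t\le N+1$. In particular, $\mathbb E\|y_t\|^2\le2w^2\|a\|^2$ for $t\le N$.*

*(b) $\sum_{t=N+1}^n\mathbb E\|y_t\|^2\le16\omega\|a\|^2$.*

*(c) $\mathbb E\|r_n\|^2\le16\omega\kappa e^{-h/\kappa}\|a\|^2$.*

*Proof.* (a) We use induction, starting from $X_1=0$. Let $t\le N$ and $M=1/\beta_{t+1}$, so that $1/\beta_t=M+1$. By (1),

$$X_{t+1}\le X_t+\frac{\omega(w^2\|a\|^2+X_t)}{M^2}\le\omega w^2\|a\|^2\Big(\frac2{M+1}+\frac{M+1+2\omega}{(M+1)M^2}\Big).$$

Since $1+2\omega\le M$, the bracket is at most $\frac2{M+1}+\frac2{M(M+1)}=\frac2M$.

(b) For $t>N$ we have $y_t=-v_t$. For $N<t<n-h$, equation (1) gives $X_{t+1}\le(1+\omega\beta_{t+1}^2)X_t$. The product of these factors is at most $\exp(\omega/(\kappa-\frac12))\le2$. Thus $X_t\le2X_{N+1}$ for $N<t\le n-h$.

For $t\ge n-h$,

$$X_{t+1}\le\Big(\big(1-\tfrac1\kappa\big)^2+\tfrac\omega{\kappa^2}\Big)X_t\le\big(1-\tfrac1\kappa\big)X_t.$$

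The sum in (b) is therefore at most $2X_{N+1}(h-1+\kappa)=2X_{N+1}/\beta_{N+1}$. By (a), this is at most $4\omega w^2\|a\|^2$.

(c) By the same estimates, $\mathbb E\|r_n\|^2=\kappa^2X_{n+1}\le2\kappa^2e^{-h/\kappa}X_{N+1}$. By (a), $X_{N+1}\le8\omega\|a\|^2/\kappa$. ∎

### A.2 Variance Decomposition

Define the variance across clients of the error at position $t$:

$$V_t=\frac1{2n^2}\sum_{i,j}\mathbb E\|e_t(a_i)-e_t(a_j)\|^2\le\frac1n\sum_i\mathbb E\|e_t(a_i)\|^2.$$

**Lemma 2.** *For all inputs,*
$$n^2\,\mathrm{MSE}\le\sum_{t\le N}V_t+C(h\sigma^2+\omega\kappa\ell R^2).$$

*Proof.* Let $x_1,\dots,x_n$ be fixed vectors with mean $\bar x$ and variance $V=\frac1n\sum_i\|x_i-\bar x\|^2$. For $s\ne t$ we have $\mathbb E\langle x_{i(s)}-\bar x,\,x_{i(t)}-\bar x\rangle=-V/(n-1)$. Hence, for any reals $c_s$,

$$\mathbb E\Big\|\sum_sc_sx_{i(s)}\Big\|^2\le\Big(\sum_sc_s\Big)^2\|\bar x\|^2+\frac{nV}{n-1}\sum_sc_s^2.\tag{2}$$

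Unrolling the recursion for $r_t$ gives $v_s=\sum_{t<s}c_{ts}e_t$ and $r_n=\sum_tP_te_t$, where

$$c_{ts}=\beta_s\prod_{t<u<s}(1-\beta_u),\qquad P_t=\prod_{t<u\le n}(1-\beta_u).$$

Telescoping shows that $\sum_{s=t+1}^nc_{ts}=1-P_t$. By (1), $0\le c_{ts}\le\beta_{t+1}$. Therefore $\sum_sc_{ts}^2\le\beta_{t+1}$.

The message at position $t$ is $w_ta-v_t(a)+e_t(a)$, evaluated at $a=a_{i(t)}$. Grouping the errors by their position gives

$$\sum_i\big(\mathcal Q_i(a_i)-a_i\big)=\sum_t(w_t-1)a_{i(t)}+\sum_t\Delta_t,\qquad \Delta_t=e_t(a_{i(t)})-\sum_{s>t}c_{ts}e_t(a_{i(s)}).$$

Given the ordering, the first sum is deterministic and the $\Delta_t$ are martingale differences. All cross terms therefore vanish. By (2), the first sum contributes at most $\frac n{n-1}4h\sigma^2$.

The vectors $e_t(a_1),\dots,e_t(a_n)$ do not depend on the ordering. We may thus apply (2) conditionally on the seeds, which gives

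$$\mathbb E\|\Delta_t\|^2\le\frac{P_t^2}n\sum_i\mathbb E\|e_t(a_i)\|^2+\frac n{n-1}(1+\beta_{t+1})V_t.$$

We sum over $t$ and use Lemma 1 three times:

- The terms with $P_t^2$ add up to $\frac1n\sum_i\mathbb E\|r_n(a_i)\|^2\le16\omega\kappa R^2$, by part (c).
- We have $\sum_{t>N}V_t\le16\omega^2R^2$, by part (b). The coefficient of each $V_t$ is at most $2$.
- For $t\le N$ we have $V_t\le8\omega R^2$, by part (a). Replacing the coefficients of these terms by $1$ changes their sum by at most $C\omega\ell R^2$.

This proves the lemma. ∎

### A.3 Proof of Theorem 1

At position $t$, the expected message of client $i$ is $\mathbb Ey_t(a_i)=w_ta_i$. The position is uniform and $\frac1n\sum_tw_t=1$, so each $\mathcal Q_i$ is unbiased.

(i) By Lemma 1(a), $V_t\le\omega w^2(1+2\omega\beta_t)R^2$ for $t\le N$. Hence

$$\sum_{t\le N}V_t\le\omega(n+4h+8\omega\ell)R^2.$$

Apply Lemma 2 and use $\sigma\le R$.

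(ii) If all inputs equal $a$, the messages add up to $na+r_n(a)$. Apply Lemma 1(c).

(iii) Fix $a,b$ and put

$$\delta=\|a-b\|,\qquad s=\|a\|+\|b\|,\qquad D_t^2=\mathbb E\|y_t(a)-y_t(b)\|^2.$$

Apply stability conditionally on $\xi_1,\dots,\xi_{t-1}$. Cauchy–Schwarz and Lemma 1(a) then give

$$\mathbb E\|e_t(a)-e_t(b)\|^2\le\sqrt2\,\lambda wsD_t,\qquad t\le N.\tag{3}$$

For $t<N$, equations (1) and (3) imply

$$D_{t+1}^2=D_t^2+\beta_{t+1}^2\,\mathbb E\|e_t(a)-e_t(b)\|^2\le\Big(D_t+\frac{\lambda ws\beta_{t+1}^2}{\sqrt2}\Big)^2.$$

We have $D_1=w\delta$, and $\sum_{u\le t}\beta_u^2\le(1/\beta_t-\frac12)^{-1}\le\frac43\beta_t$ for $t\le N$. It follows that

$$D_t\le w(\delta+\lambda s\beta_t),\qquad t\le N.$$

Insert this into (3) and average over all pairs $(a,b)=(a_i,a_j)$. The mean of $\delta^2$ is $2\sigma^2$, and the mean of $s^2$ is at most $4R^2$. Thus

$$V_t\le w^2\big(2\lambda\sigma R+2\sqrt2\,\lambda^2\beta_tR^2\big),\qquad t\le N.$$

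Sum over $t$, using $Nw^2\le2n$. Lemma 2 and $\omega\kappa\le2\lambda(1+\lambda)$ complete the proof. ∎

## B ANALYSIS OF FC-DRIVE

### B.1 Proof of Proposition 1

By symmetry, $\mathbb E[\operatorname{sign}\langle u_j,a\rangle\,u_j]=\mu a/\|a\|$ for $a\ne0$, so $\mathcal Q$ is unbiased.

For a standard Gaussian $z\in\mathbb R^d$, we have $\sqrt{2/\pi}=\mathbb E|z_1|=\mu\,\mathbb E\|z\|\le\mu\sqrt d$. Hence $\nu=1/(k\mu^2)$ is at most $\pi\tau/2$. Since $\|\mathcal Q(a)\|^2=\nu\|a\|^2$, we get $\mathcal Q\in\mathbb U(\pi\tau/2-1)$.

Let $\theta=\angle(a,b)$. A uniformly random hyperplane separates $a$ and $b$ with probability $\theta/\pi$. Therefore

$$\mathbb E\|\mathcal Q(a)-\mathcal Q(b)\|^2=\nu\Big[(\|a\|-\|b\|)^2+4\|a\|\|b\|\frac\theta\pi\Big].\tag{4}$$

By unbiasedness, $\mathbb E\|e(a)-e(b)\|^2$ equals (4) minus

$$\|a-b\|^2=(\|a\|-\|b\|)^2+4\|a\|\|b\|\sin^2(\theta/2).$$

Using $\nu\le\pi\tau/2$ gives the bound $\Phi(a,b)$.

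Finally, $\theta/\pi\le\sin(\theta/2)$. By Cauchy–Schwarz in $\mathbb R^2$, the bracket in (4) is then at most $\|a-b\|(\|a\|+\|b\|)$. This proves stability. ∎

### B.2 Proof of Theorem 2

Here $\kappa=\pi\tau$, and $n\ge25\tau$ ensures $h\le n/4$. Write

$$\Phi(a,b)=\omega(\|a\|^2+\|b\|^2)-2K(a,b),\qquad K(a,b)=\|a\|\|b\|\big(\omega-\psi(\angle(a,b))\big).$$

On $[0,\pi]$, the function $\omega-\psi$ is $\tau$-Lipschitz and bounded in absolute value by $\omega$. If $0<\|a\|\le\|a'\|$, then $\|a\|\,\angle(a,a')\le\frac\pi2\|a-a'\|$. The triangle inequality for angles now gives

$$|K(a,b)-K(a',b)|\le\Big(\omega+\frac{\pi\tau}2\Big)\|a-a'\|\,\|b\|\le\kappa\|a-a'\|\,\|b\|.$$

By symmetry and continuity, this holds for all $a,a'$, and likewise in the second argument.

Let $t\le N$, so that $y_t(a)=wa-v_t(a)$. Then

$$K(y_t(a),y_t(b))\ge w^2K(a,b)-\kappa\|v_t(a)\|\,\|y_t(b)\|-\kappa w\|a\|\,\|v_t(b)\|.$$

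Take expectations, and use Cauchy–Schwarz, Lemma 1(a) and $2\omega\beta_t\le\kappa\beta_t\le1$. This yields

$$\mathbb E\,\Phi(y_t(a),y_t(b))\le w^2\Phi(a,b)+C\kappa\sqrt{\kappa\beta_t}\,(\|a\|^2+\|b\|^2).$$

By Proposition 1, applied conditionally on the earlier seeds,

$$V_t\le w^2\Psi+C\kappa\sqrt{\kappa\beta_t}\,R^2.$$

We have $0\le\Psi\le2\omega R^2$ and $\sum_{t\le N}\sqrt{\beta_t}\le2\sqrt n$. Lemma 2 gives

$$n^2\,\mathrm{MSE}\le n\Psi+C\kappa\big(h+\sqrt{\kappa n}+\kappa\ell\big)R^2.$$

Finally, $h\le2\sqrt{\tau n}$ and $\ell\le n/h\le\sqrt{n/\tau}$. Divide by $n$. ∎

## C LOWER BOUND FOR SIGN QUANTIZERS

Fix $\theta\in[0,\pi/2]$ and put $\rho=\cos\theta$. Let $z,z'$ be standard Gaussian vectors with $\operatorname{Cov}(z,z')=\rho I$. For a square-integrable $F$, define

$$\mathcal E(F)=\tfrac12\mathbb E\|F(z)-F(z')\|^2=\mathbb E\|F(z)\|^2-\mathbb E\langle F(z),F(z')\rangle.$$

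We use three classical facts. For the first two, see O'Donnell (2014, Chapter 11). Below, $Z,Z'$ are standard Gaussian scalars with correlation $\rho$.

1. In the orthonormal Hermite basis, $\mathbb E\langle F(z),F(z')\rangle=\sum_\alpha\rho^{|\alpha|}\|\hat F(\alpha)\|^2$. In particular, this quantity is nonnegative.
2. (Borell, 1985.) If $g:\mathbb R\to[-1,1]$ has the same Gaussian mean as $g^*=\operatorname{sign}(\cdot-u)$, then $\mathbb Eg(Z)g(Z')\le\mathbb Eg^*(Z)g^*(Z')$.
3. (Plackett, 1954.) The derivative of $\mathbb P(Z>u,Z'>u)$ in $\rho$ is $e^{-u^2/(1+\rho)}\big/\big(2\pi\sqrt{1-\rho^2}\big)$.

Using Borell's theorem to certify hyperplane rounding, and bounding a sum of noise-attenuated influences, are standard techniques in the study of MAX-CUT (Khot et al., 2007; O'Donnell, 2014). The additional difficulty here is the unbounded real scale, which may depend on the whole input.

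### C.1 A Single Sign

**Lemma 3.** *Every measurable $g:\mathbb R\to[-1,1]$ satisfies*
$$1-\mathbb Eg(Z)g(Z')\ge\theta\,\big(\mathbb E[g(Z)Z]\big)^2.$$

*Proof.* If $|\mathbb Eg(Z)|=1$, both sides vanish. Otherwise choose $u$ as in Fact 2.

We have $(g^*(Z)-g(Z))(Z-u)\ge0$, and $g$ and $g^*$ have equal means. Hence

$$\mathbb E[g(Z)Z]\le\mathbb E[g^*(Z)Z]=\sqrt{2/\pi}\,e^{-u^2/2}.$$

The same argument applies to $g(-\,\cdot)$. Therefore $(\mathbb E[g(Z)Z])^2\le\frac2\pi e^{-u^2}$.

By Facts 2 and 3,

$$1-\mathbb Eg(Z)g(Z')\ge4\,\mathbb P(Z>u,\,Z'\le u)=\frac2\pi\int_0^\theta e^{-u^2/(1+\cos s)}\,ds\ge\frac{2\theta}\pi e^{-u^2}.$$

The last step uses $\theta\le\pi/2$. ∎

### C.2 Signs with a Common Scale

**Lemma 4.** *Let $F(z)=S(z)\sum_{j\le k}b_j(z)u_j$, where the $u_j$ are fixed orthonormal vectors, $b_j(z)\in\{-1,1\}$ and $\mathbb ES(z)^2<\infty$. Then*

$$\mathcal E(F)\ge\Big(\theta-\frac9{\sqrt k}\Big)_+\frac{\big(\mathbb E\langle F(z),z\rangle\big)^2}k.$$

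*Proof.* We may assume that $\theta>0$, that $S\ge0$, and that the $u_j$ are coordinate vectors. Put $F_j=Sb_j$ and $m_j=\mathbb E[F_j(z)z_j]$. Then $\mathcal E(F)=\sum_j\mathcal E(F_j)$ and $\mathbb E\langle F(z),z\rangle=\sum_jm_j$.

*Step 1: one coordinate.* Fix $j$ and put $(Z,Z')=(z_j,z'_j)$. Represent the other coordinates of $z$ and $z'$ as

$$\sqrt\rho\,x+\sqrt{1-\rho}\,\zeta\qquad\text{and}\qquad\sqrt\rho\,x+\sqrt{1-\rho}\,\zeta',$$

where $x,\zeta,\zeta'$ are independent standard Gaussian vectors, independent of $(Z,Z')$. Define

$$H=\mathbb E[S(z)\mid x,Z],\qquad\bar H=\mathbb E[H\mid x],\qquad\eta_j^2=\mathbb E(H-\bar H)^2.$$

Since $|F_j|=S$, we can write $\mathbb E[F_j(z)\mid x,Z]=Hg$ with $g=g(x,Z)\in[-1,1]$. Let $H',g'$ be the same functions evaluated at $(x,Z')$. Given $(x,Z,Z')$, let $\epsilon,\epsilon'$ be independent signs with means $g,g'$.

The vectors $z,z'$ are conditionally independent given $(x,Z,Z')$, and $\mathbb ES^2\ge\mathbb EH^2$. Therefore

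$$\mathcal E(F_j)=\mathbb ES^2-\mathbb E[HgH'g']\ge\tfrac12\mathbb E(H\epsilon-H'\epsilon')^2.$$

Replace both $H$ and $H'$ by $\bar H$. The triangle inequality in $L^2$ gives

$$\sqrt{\mathcal E(F_j)}\ge\sqrt{\mathbb E[\bar H^2(1-gg')]}-\sqrt2\,\eta_j.$$

Lemma 3, applied conditionally on $x$, and Jensen's inequality give

$$\mathbb E[\bar H^2(1-gg')]\ge\theta\,\big(\mathbb E[\bar HgZ]\big)^2.$$

Also, $m_j=\mathbb E[HgZ]$ differs from $\mathbb E[\bar HgZ]$ by at most $\eta_j$. We conclude that

$$\sqrt\theta\,|m_j|\le\sqrt{\mathcal E(F_j)}+(\sqrt2+\sqrt\theta)\,\eta_j.\tag{5}$$

*Step 2: the scale is shared by all coordinates.* In the Hermite basis,

$$\eta_j^2=\sum_{\alpha:\,\alpha_j>0}\rho^{|\alpha|-\alpha_j}\hat S(\alpha)^2.$$

If $\alpha$ has $q\ge1$ nonzero entries, then

$$\sum_{j:\,\alpha_j>0}\rho^{|\alpha|-\alpha_j}\le q\rho^{q-1}\le\frac{1-\rho^q}{1-\rho}\le\frac{1-\rho^{|\alpha|}}{1-\rho}.$$

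By Fact 1, it follows that $\sum_j\eta_j^2\le\mathcal E(S)/(1-\rho)$.

Since $S=|F_j|$ for every $j$, we have $\mathcal E(S)\le\mathcal E(F_j)$, and so $\mathcal E(S)\le\mathcal E(F)/k$. On $[0,\pi/2]$ we have $1-\cos\theta\ge4\theta^2/\pi^2$. Thus

$$\Big(\sum_j\eta_j^2\Big)^{1/2}\le\frac\pi{2\theta\sqrt k}\sqrt{\mathcal E(F)}.$$

*Step 3: summation.* Take Euclidean norms over $j$ in (5). Since $\frac\pi2(\sqrt2+\sqrt{\pi/2})<4.5$,

$$\Big(\theta\sum_jm_j^2\Big)^{1/2}\le\Big(1+\frac{4.5}{\theta\sqrt k}\Big)\sqrt{\mathcal E(F)}.$$

The lemma follows from $(1+y)^{-2}\ge(1-2y)_+$ for $y\ge0$, and $\sum_jm_j^2\ge(\sum_jm_j)^2/k$. ∎

### C.3 Proof of Theorem 3

Condition on the seed, so that the maps $\mathcal Q_i$ are deterministic. They are square-integrable almost surely. Put

$$G_i(z)=\mathcal Q_i(z)-z,\qquad\Gamma_{ij}(\theta)=\mathbb E\langle G_i(z),G_j(z')\rangle.$$

Write $\mathcal E_\theta$ to show the dependence on $\theta$. Let $\Theta$ be uniformly distributed over the off-diagonal entries of $(\theta_{ij})$.

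The inputs are given in random order. So, for $i\ne j$, the pair $(a_i,a_j)$ has the law of $(z,z')$ at the random angle $\Theta$. The conditional expectation of $\|\sum_iG_i(a_i)\|^2$ therefore equals

$$\sum_i\Gamma_{ii}(0)+\mathbb E_\Theta\sum_{i\ne j}\Gamma_{ij}(\Theta).$$

Fact 1, applied to $\sum_iG_i$, gives $\sum_{i,j}\Gamma_{ij}(\theta)\ge0$. The last display is thus at least

$$\mathbb E_\Theta\sum_i\big(\Gamma_{ii}(0)-\Gamma_{ii}(\Theta)\big)=\mathbb E_\Theta\sum_i\mathcal E_\Theta(G_i).\tag{6}$$

Put $T_i=\mathbb E\langle\mathcal Q_i(z),z\rangle$. Using $\mathbb E[z'\mid z]=z\cos\theta$ and then Lemma 4,

$$\mathcal E_\theta(G_i)=\mathcal E_\theta(\mathcal Q_i)+(1-\cos\theta)(d-2T_i)\ge\Big(\theta-\frac9{\sqrt k}\Big)_+\frac{T_i^2}k+(1-\cos\theta)(d-2T_i).$$

Now average over $i$ and over the seed. By the unbiasedness condition in Definition 3, the mean of $T_i$ is $d$. The mean of $T_i^2$ is therefore at least $d^2$, and the mean of $\mathcal E_\theta(G_i)$ is at least

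$$d\Big(\psi(\theta)-\frac{9\tau}{\sqrt k}\Big).$$

By (6), $n^2\,\mathbb E[\mathrm{MSE}]\ge nd\,(\bar\psi-9\tau/\sqrt k)$. ∎

### C.4 Proof of Corollary 1

The lower bound is Theorem 3. For the upper bound, apply Theorem 2 conditionally on the inputs, and note that $\mathbb ER^2=d$. It remains to bound $\mathbb E\Psi$.

Put $a=z/\sqrt d$ and $b=z'/\sqrt d$. By definition,

$$\Phi(a,b)=\frac{\pi\tau}2(\|a\|-\|b\|)^2+2\tau\|a\|\|b\|\,\angle(a,b)-\|a-b\|^2.$$

We have $\mathbb E\|a-b\|^2=2(1-\cos\theta)$. Also $\mathbb E(\|a\|-1)^2\le\mathbb E(\|a\|^2-1)^2=2/d$, and the same holds for $b$. Hence

$$\mathbb E(\|a\|-\|b\|)^2\le\frac8d,\qquad\mathbb E\big|\|a\|\|b\|-1\big|\le2\sqrt{\frac2d}.$$

Consider the probability that an independent uniform hyperplane separates $a$ and $b$. Conditioning on $(a,b)$ shows that it equals $\mathbb E\angle(a,b)/\pi$. Conditioning on the hyperplane shows that it equals $\mathbb P(ZZ'<0)=\theta/\pi$. So $\mathbb E\angle(a,b)=\theta$, and

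$$\mathbb E\Phi(a,b)\le2\psi(\theta)+\frac{C\tau}{\sqrt d}.$$

Since $\Phi$ is homogeneous of degree two, $\mathbb E\Psi/d\le\bar\psi+C\tau/\sqrt d$. Finally, $k\le d$. ∎

## D COMPLEXITY ANALYSIS

The following lemma is the standard analysis of MARINA (Gorbunov et al., 2021; Szlendak et al., 2022). We recall the argument in the form that we need.

**Lemma 5.** *Let Assumption 1 hold. Suppose that the average of the compressors is unbiased, and that its MSE on the inputs $\nabla f_i(x)-\nabla f_i(y)$ is at most $\hat L^2\|x-y\|^2$ for all $x,y$. If*

$$\gamma\le\Big(L_-+\hat L\sqrt{(1-p)/p}\Big)^{-1},$$

*then after $T$ rounds $\mathbb E\|\nabla f(\hat x)\|^2\le2\Delta^0/(\gamma T)$.*

*Proof.* Put $G_t=\mathbb E\|g^t-\nabla f(x^t)\|^2$ and $Y_t=\mathbb E\|x^{t+1}-x^t\|^2$. Unbiasedness gives $G_{t+1}\le(1-p)(G_t+\hat L^2Y_t)$. Smoothness gives

$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\frac\gamma2\mathbb E\|\nabla f(x^t)\|^2-\Big(\frac1{2\gamma}-\frac{L_-}2\Big)Y_t+\frac\gamma2G_t.$$

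Add $\gamma/(2p)$ times the first inequality to the second. The coefficient of $Y_t$ is nonpositive by the choice of $\gamma$. Thus $\mathbb Ef(x^t)+\frac\gamma{2p}G_t$ decreases by at least $\frac\gamma2\mathbb E\|\nabla f(x^t)\|^2$ in round $t$. Sum over $t$ and use $G_0=0$. ∎

### D.1 Proof of Corollary 2

We have $h\ge n/8$, so $\ell\le\ln8$. If $L_\pm=0$, all compressed vectors in a round are equal. Theorem 1(ii) then allows

$$\hat L^2=\frac{8\kappa^2}{n^2}e^{-n/(8\kappa)}L_-^2.\tag{7}$$

(i) The hypothesis says that $n\ge8\kappa\ln(e/p)$. By (7), $\hat L^2/p\le L_-^2$. Apply Lemma 5 with $\gamma=1/(2L_-)$.

For the other two parts, take $p=k/d=1/\tau$. A round costs at most $32dp+32+k=O(k)$ bits in expectation. By Lemma 5, the total is

$$O\Big(\frac{\Delta^0}{\varepsilon^2}\,k\big(L_-+\sqrt\tau\,\hat L\big)\Big).\tag{8}$$

(ii) Take $k=\min\{d,\lceil8\pi d\ln n/n\rceil\}$. If $k=d$, then $\tau=1$ and $\hat L=O(L_-)$. Otherwise $n/(8\kappa)\ge\ln n$, and (7) gives $\tau\hat L^2=O(\tau^3L_-^2/n^3)=O(L_-^2)$. In both cases (8) gives the claim.

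(iii) By Theorem 1(iii), Proposition 1 and $\sigma^2\le\sigma R$, we may take

$$\hat L^2=C\Big(\frac{\tau L_+L_\pm}n+\frac{\tau^2L_+^2}{n^2}\Big).$$

Then

$$k\sqrt\tau\,\hat L=O\Big(d\sqrt{\frac{L_+L_\pm}n}+\frac{d\sqrt\tau\,L_+}n\Big).$$

Take $k=\lceil dn^{-2/3}\rceil$, so that $\tau\le n^{2/3}$, and use $L_-\le L_+$ in (8). ∎
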